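# Explaining Behavioral Data with Hidden Players: Sufficient and Necessary Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many hidden players a linear influence game needs in order to explain arbitrary behavior of $n$ observed players. Every set of observed joint actions is the projection of the pure-strategy Nash equilibria (PSNE) set of a game with $(1+o(1))\,2^{(n+1)/3}$ hidden players. Conversely, almost every set needs this many. More generally, with $n$ observed and $h$ hidden players, the binary logarithm of the number of projected PSNE sets is asymptotic to $\min\{2^n,\,(n+h)^2(n+h/2)\}$. Thus a hidden player is worth half as much as an observed one. Taking $h=0$ shows that linear influence games fall into $2^{(1+o(1))n^3}$ equivalence classes.

## 1 Introduction and Related Work

Linear influence games, introduced by Irfan and Ortiz [2], model the stable outcomes of a group of agents who each face a binary choice. Honorio and Ortiz [3] proposed fitting these games to behavioral data such as voting records. Ghoshal and Honorio [1] studied the number of samples needed to recover the PSNE set, treating games with the same PSNE set as equivalent. They closed by suggesting that unobserved actions be added to the model.

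That suggestion raises a question which comes before learning. Legislators respond to donors and party officials whose actions appear in no voting record. If enough such players may be postulated, any record can be explained, and the model can no longer be refuted. How many does this take, and how much can be explained with fewer?

Earlier results give two bounds. Hidden players can evaluate a threshold circuit, so $O(\sqrt{2^n/n})$ of them suffice by the theorems of Nechiporuk [5] and Lupanov [6]. This order is optimal for circuits. In the other direction, a network of $T$ threshold units has $2^{(1+o(1))T^3}$ possible update maps (Abu-Mostafa and St. Jacques [7], Baldi and Vershynin [8]), so $(1-o(1))2^{n/3}$ hidden players are necessary. We know of no better bounds. A similar gap between a cube root and a square root arises in the simulation of automata by neural networks [9, 10]. Auxiliary variables have also been studied for quadratic optimization, where a general real-valued function needs $\Theta(2^{n/2})$ of them [11], and for CNF encodings [12].

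In this paper we show that neither bound is sharp: the answer is $(1+o(1))2^{(n+1)/3}$. We also count the behaviors that can be explained with any given number of hidden players. Among $T$ players, each observed player contributes about $T^2$ bits and each hidden player about $T^2/2$ bits, until the trivial limit of $2^n$ bits is reached. In our construction the factor $1/2$ appears because two inequalities are needed to make one equation. The necessary condition shows that no game avoids this loss.

The count appears to be new even without hidden players. Honorio and Ortiz [3] bound the number of PSNE sets by $2^{O(n^3)}$. Lemma 1 of Honorio [4] states a bound of the form $e^{O(n^2\log n)}$ for a larger class of games. The argument there controls the VC dimension, and Theorem 2 below shows that the stated bound cannot hold for the number of sets.

Several of our tools are borrowed. Lemma 2 is a worst-case version of Odlyzko's theorem on spans of random sign vectors [13], which Zuev [14] used to count threshold functions. Theorem 2 uses modular hashing as in [15]. The necessary condition uses the isolation method of Valiant and Vazirani [16], barycentric spanners [17], and the idea of the sampling lemma of Gärtner and Welzl [18]. Its halving of an exponent has a precedent in the complexity of unions of axis-parallel cubes [19].

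## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms are binary unless marked otherwise, and implied constants are absolute.

### 2.1 Linear Influence Games

A linear influence game $\mathcal G=(\mathbf W,\mathbf b)$ on $T$ players consists of a real $T\times T$ matrix with zero diagonal and a vector $\mathbf b\in\mathbb R^T$. At a joint action $x\in\{\pm1\}^T$, the *field* of player $i$ is $\sum_j w_{ij}x_j-b_i$, and the payoff is $x_i$ times the field. The PSNE set is

$$\mathcal{NE}(\mathcal G)=\Big\{x:\ x_i\Big(\sum_j w_{ij}x_j-b_i\Big)\ge0\ \text{ for all } i\Big\}.$$

All games below are of this kind, with no restriction on in-degree. A game is *strict* if no field ever vanishes. In a strict game the minimum equilibrium payoff is positive, as assumed in [1].

### 2.2 Two Classical Estimates

The first estimate is due to Erdős [20]. Suppose a real vector $c$ has $s\ge1$ nonzero entries and $\tau$ is a uniform sign vector. Then $c\cdot\tau$ takes any given value with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}$. This is at most $1/\sqrt s$, and at most $3/8$ when $s\ge3$.

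The second is Nair's inequality [21]: $\operatorname{lcm}(1,\dots,Q)\ge2^Q$ for $Q\ge7$.

## 3 Problem Formulation

Suppose that $n\ge1$ players are observed and $h\ge0$ are hidden, and put $T=n+h$. Write a joint action as $x=(y,u)$, with observed part $y$ and hidden part $u$. The *observed PSNE set* is

$$\mathcal O(\mathcal G)=\{y\in\{\pm1\}^n:\ (y,u)\in\mathcal{NE}(\mathcal G)\text{ for some }u\}.$$

The game *explains* $A$ if $\mathcal O(\mathcal G)=A$. It does so *faithfully* if, in addition, it is strict and each $y\in A$ extends to exactly one equilibrium.

Let $h(A)$ be the least number of hidden players in a game that explains $A$. Let $N(n,h)$ be the number of sets that can be explained with $h$ hidden players. In particular, $N(n,0)$ is the number of equivalence classes in the sense of [1]. We can always pad a game with isolated players of nonzero bias, so $N(n,h)$ is nondecreasing in $h$.

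Our goal is to find the asymptotics of $\max_A h(A)$ and of $\log N(n,h)$.

## 4 Method and Results

Proofs omitted from this section are in Appendix A.

### 4.1 Method

We build games from systems of inequalities. A *form* is an affine function of $\pm1$ variables that takes only integer values. A *system* consists of:

- *register variables* $\xi_1,\dots,\xi_L$ and further *control variables*, all with values $\pm1$;
- *ordinary constraints* $f\ge0$;
- for each $i\in[L]$, one *conditional constraint* "if $\xi_i=+1$ then $f_i\ge0$".

Here $f$ and $f_i$ are forms in all the variables. The first lemma says that a register variable and its conditional constraint together cost only one player.

**Lemma 1.** *Suppose a system has $L\ge2$ register variables, and at most $c$ control variables and ordinary constraints. Then there is a strict game with $L+O(c+\log L)$ players, one of them assigned to each variable, such that restriction to the assigned players is a bijection from the PSNE set onto the set of solutions. The set of players depends only on the numbers of variables and constraints.*

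We use three devices to write systems. In each, the new variables are uniquely determined by the old ones.

*Circuits.* A Boolean circuit with $s$ gates of fan-in two costs $s$ control variables and $O(s)$ ordinary constraints, because each gate is described by a few clauses.

*Guards.* Suppose control variables hold the binary code of a number $g$. For a constant $j$, the requirement "if $g=j$ then $f\ge0$" is a single inequality. To obtain it, add to $f$ a large multiple of the Hamming distance between the codes of $g$ and $j$.

*Lookups.* Suppose control variables hold an index $j\in[L]$. Then the requirement $\xi_j=+1$ costs $O(\sqrt L)$ control variables and ordinary constraints. To see this, cut the register into blocks of length $\lceil\sqrt L\rceil$, padding with constants, and let a circuit compute the block and offset of $j$. Introduce a variable $e_\gamma$ for each offset $\gamma$. For each block $\beta$, impose $\sum_\gamma2^\gamma(\xi_{\beta,\gamma}-e_\gamma)=0$, guarded by "the block is $\beta$". This makes $e$ a copy of the selected block. Finally, impose $e_\gamma\ge1$, guarded by "the offset is $\gamma$".

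Next we store about $\ell^2$ arbitrary bits in one linear equation with about $\ell$ variables. A *table* is an array of signs $B=(B_{ap})$ indexed by the pairs $a\ne p$ in $[\ell]$. Put $r=\lceil5\ell/\log\ell\rceil$. A *word* $\omega$ consists of *data* $d\in\{\pm1\}^\ell$, a *tag* $t\in\{\pm1\}^r$, and an *address* of $\lceil\log\ell\rceil$ signs. We identify each $a\in[\ell]$ with its code as an address. An affine function of a word has

$$m=\ell+r+\lceil\log\ell\rceil+1=\ell+O(\ell/\log\ell)$$

coefficients.

**Lemma 2.** *Let $\ell$ be large. For every table $B$ there is a form $\varphi_B$ with integer coefficients such that:*

1. *$|\varphi_B(\omega)|\le2^{\ell^3}$ for every word $\omega$;*
2. *$\varphi_B$ vanishes at exactly $\ell$ words $\omega_a=(d_a,t_a,a)$, one for each $a\in[\ell]$;*
3. *the $p$-th entry of $d_a$ is $B_{ap}$ whenever $p\ne a$.*

*Proof.* Complete $B$ to a nonsingular sign matrix by choosing its diagonal entries in order. This is possible because each leading principal minor is affine in its last diagonal entry, with the preceding minor as slope. Let $d_1,\dots,d_\ell$ be the rows.

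There are $2^\ell$ vectors $c\in\mathbb R^\ell$ for which $\sum_a c_ad_a$ is a sign vector. A subspace of dimension $s$ contains at most $2^s$ sign vectors, so at most $(2\ell)^s$ of these $c$ have support of size $s$.

For such a $c$ with $s\ge2$, a uniform sign vector $\tau$ satisfies

$$\Pr\{|c\cdot\tau|=1\}\le\min\{3/4,\ 2/\sqrt s\}.$$

For $s\ge3$ this is Erdős's estimate. For $s=2$ the probability is at most $1/2$, since the sum and the difference of two nonzero reals have different absolute values.

Choose the tags $t_a$ independently and uniformly. The expected number of $c$ with $s\ge2$ for which both $\sum c_ad_a$ and $\sum c_at_a$ are sign vectors is at most

$$\sqrt\ell\,(2\ell)^{\sqrt\ell}(3/4)^r+2^\ell\,(2\ell^{-1/4})^r=o(1).$$

Fix tags for which there is no such $c$, and let $V\subset\mathbb R^m$ be the span of the vectors $(\omega_a,1)$. If a word $\omega$ has $(\omega,1)\in V$, then its coefficient vector has support of size one. The last coordinate then forces $\omega=\omega_a$ for some $a$.

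By Cramer's rule, $V^\perp$ has a basis $\nu_1,\dots,\nu_{m-\ell}$ of integer vectors with entries at most $\ell!$ in absolute value. Put $K=2m\,\ell!+1$ and

$$\varphi_B(\omega)=\sum_jK^{j-1}\,\nu_j\cdot(\omega,1).$$

Each inner product is an integer of absolute value below $K/2$. Hence $\varphi_B(\omega)=0$ exactly when they all vanish, that is, when $(\omega,1)\in V$. Finally, $|\varphi_B|\le K^{m-\ell}\le2^{\ell^3}$. ∎

### 4.2 Sufficient Conditions

We let the same hidden players store the tables and hold the word being read. Let $\ell$ be even and $L=\ell+2$. Group the register into the pairs $\{2g-1,2g\}$ for $g\in[L/2]$. Write $\xi^{(g)}\in\{\pm1\}^\ell$ for the register with pair $g$ removed. The observed action will select one pair, and that pair will test the rest of the register.

**Theorem 1.** *Let $\ell$ be a large even integer. Let $A$ be any subset of the first $M=\min\{2^n,\ell^3/2\}$ elements of $\{\pm1\}^n$ in lexicographic order. Then $A$ is faithfully explained by a game with $\ell+O(\ell/\log\ell+n)$ hidden players.*

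*Proof.* There are $(\ell/2+1)\ell(\ell-1)\ge\ell^3/2$ triples $(g,a,p)$ with $g\in[L/2]$ and $a\ne p$ in $[\ell]$. Assign distinct triples to the first $M$ observed actions by mixed-radix expansion. Define tables $B^g$ by setting $B^g_{ap}=+1$ exactly when $(g,a,p)$ is assigned to a member of $A$.

The control variables include $y$, a tag $t$, and the gates of a circuit of size $O(n)+(\log\ell)^{O(1)}$. The circuit tests whether $y$ is among the first $M$ actions and computes its triple $(g,a,p)$. We require the test to succeed, and use three lookups to impose

$$\xi_{2g-1}=\xi_{2g}=+1,\qquad \xi^{(g)}_p=+1.\tag{1}$$

For each $j\in[L/2]$, the conditional constraints of $\xi_{2j-1}$ and $\xi_{2j}$ are respectively

$$\varphi_{B^j}(\xi^{(j)},t,a)\ge0\qquad\text{and}\qquad-\varphi_{B^j}(\xi^{(j)},t,a)\ge0,$$

both guarded by $g=j$.

Fix $y$ among the first $M$ actions. The guards switch off every pair except pair $g$, and (1) switches on both constraints of that pair. By Lemma 2, these constraints say that $(\xi^{(g)},t,a)$ is the word $\omega_a$ of $B^g$. This determines every variable. The last condition in (1) then holds exactly when $B^g_{ap}=+1$.

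So $y$ extends to one solution if $y\in A$, and to none otherwise. There are $O(\ell/\log\ell+n)$ control variables and ordinary constraints, and Lemma 1 completes the proof. ∎

**Remark 1 (Local noise).** In the local noise model of [1], a uniformly random equilibrium is drawn and its coordinates are flipped independently. If a game faithfully explains $A\ne\emptyset$, then the observed players follow exactly this model with $A$ in place of the PSNE set. So Theorem 1 reproduces the distribution of the data as well as the set $A$.

When many players are observed, the two members of a pair can store different tables. Their forms need only agree modulo an integer of about $h$ bits, which is enough to fix the hidden part of a word.

**Theorem 2.** *We have*

$$\log N(n,h)\ge\big(1-O(1/\log T)\big)\min\{2^n,\ T^2(n+h/2)\}.$$

*Proof.* Let $T$ be large. If $n\le T/\log T$, Theorem 1 applies with $\ell=T-O(T/\log T)$. It gives $\log N(n,h)\ge\min\{2^n,\ell^3/2\}$, which suffices. Assume from now on that $n>T/\log T$.

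*The players.* Put $\Lambda=2^{\ell^3}$. We use the register above, a tag $t$, and control variables holding an integer $\kappa\in[-m,m]$. A further $O(\log\ell)$ control variables hold a *query* $(g,a,p,\theta,\theta')$. Here $(g,a,p)$ is a triple as before. Each of $\theta,\theta'$ is a form in two query variables, with values $0,1,-\Lambda,1-\Lambda$. The ordinary constraints impose these ranges and (1).

Whatever the conditional constraints are, Lemma 1 gives a game on a fixed set of $\ell+O(\ell/\log\ell)$ players. Choose an even $\ell=T-O(T/\log T)$ so that there are at most $T$ players, and pad to exactly $T$. Declare any $n$ of them observed, subject to including the query variables. For each $g$, the word $(\xi^{(g)},t,a)$ then has at most $h$ hidden coordinates.

*Keys.* Fix $g$ and a table $B$. At most $\ell2^h$ words agree with some zero of $\varphi_B$ on all observed coordinates. The product of the nonzero values of $\varphi_B$ on these words has absolute value at most $2^{\ell^42^h}$. Put $Q=\ell^42^h+1$. By Nair's inequality, some $q\le Q$ does not divide this product. Therefore:

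$$\text{if $\omega$ has the observed coordinates of some $\omega_a$ and $q\mid\varphi_B(\omega)$, then $\varphi_B(\omega)=0$.}\tag{2}$$

Fix such a $q$. Let $\psi$ be $\varphi_B$ with its coefficients reduced modulo $q$ into $\{0,\dots,q-1\}$, and call $(q,\psi)$ the *key* of $B$ for the pair $g$. There are at most $Q^{m+1}$ keys and $2^{\ell(\ell-1)}$ tables. By the Cauchy–Schwarz inequality, the number of ordered pairs $(B,B')$ with a common key is at least

$$2^{2\ell(\ell-1)}\,Q^{-(m+1)}.\tag{3}$$

*The conditional constraints.* For each $j\in[L/2]$, choose tables $(B,B')$ with a common key $(q,\psi)$ for the pair $j$. Write $\omega=(\xi^{(j)},t,a)$ and $E=\psi(\omega)-q\kappa$. Give $\xi_{2j-1}$ and $\xi_{2j}$ the constraints

$$3\Lambda E+\varphi_B(\omega)\ge\theta\qquad\text{and}\qquad-3\Lambda E+\varphi_{B'}(\omega)\ge\theta',$$

both guarded by $g=j$. If $E\ne0$, one left side is at most $-2\Lambda$, so that inequality fails. Also $|\psi(\omega)|\le mq$. Hence some allowed $\kappa$ satisfies both inequalities exactly when

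$$q\mid\psi(\omega),\qquad\varphi_B(\omega)\ge\theta,\qquad\varphi_{B'}(\omega)\ge\theta'.\tag{4}$$

*Recovering the tables.* Fix $(g,a,p)$, let $(B,B')$ be the tables of pair $g$, and set $\theta'=-\Lambda$. Let $\eta$ assign values to the observed coordinates of the word, with address $a$. Say that $\eta$ *passes at* $\theta$ if $\eta$ and the query extend to an equilibrium. This can be read from $\mathcal O(\mathcal G)$. It holds exactly when some word extending $\eta$ satisfies (4) and has $p$-th data entry $+1$.

We claim that $B_{ap}=+1$ if and only if some $\eta$ passes at $0$ but not at $1$. If $B_{ap}=+1$, take $\eta$ from $\omega_a$. It passes at $0$, and by (2) it does not pass at $1$. Conversely, suppose that $\eta$ passes at $0$ through a word $\omega$ and does not pass at $1$. Then $\varphi_B(\omega)=0$, so $\omega=\omega_a$ and $B_{ap}=+1$.

Thus $\mathcal O(\mathcal G)$ determines $B$, and by symmetry it determines $B'$. Different choices of tables therefore give different observed PSNE sets. By (3),

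$$\log N(n,h)\ge\frac L2\Big(2\ell(\ell-1)-(m+1)\log Q\Big)=T^3-\frac{T^2h}2-O\Big(\frac{T^3}{\log T}\Big).$$

The main term equals $T^2(n+h/2)$, which is at least $T^3/2$. ∎

### 4.3 Necessary Conditions

We now show that every observed PSNE set has a description of about $T^2(n+h/2)$ bits. The description is built on about $T^2$ equilibria. We record the observed parts of all of them, but the hidden parts of only half, and show that the remaining hidden parts can be reconstructed.

First we normalize the game. Put $D=T+1$ and

$$z_i(x)=(x_ix_{-i},\,x_i,\,1)\in\{\pm1\}^D,$$

where $x_{-i}$ is $x$ without its $i$-th entry. This is the feature vector of [1] with a constant appended. Take $v_i=((w_{ij})_{j\ne i},-b_i,\epsilon)$ for a small $\epsilon>0$. Then $v_i\cdot z_i(x)$ is positive when $i$ plays a best response at $x$, and negative otherwise.

Perturb $v_i$, keeping these signs, so that it is orthogonal to no sign vector. Then replace it by a vertex of the nonempty pointed polyhedron

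$$\{v:\ \operatorname{sign}(v_i\cdot z)\,(v\cdot z)\ge1\ \text{ for all }z\in\{\pm1\}^D\}.$$

A vertex solves $D$ independent equations $v\cdot z=1$ with $z\in\{\pm1\}^D$. So there are at most $2^{D^2}$ possible vectors $v_i$, and their entries are at most $D!$ in absolute value. Writing $\mu_i(x)=v_i\cdot z_i(x)$, we have

$$1\le|\mu_i(x)|\le D\cdot D!,\qquad\mathcal{NE}(\mathcal G)=\{x:\ \mu_i(x)>0\text{ for all }i\}.\tag{5}$$

The next lemma lets us treat hidden parts as unique.

**Lemma 3.** *There is a family $\mathcal F$ of $O(T^4)$ subsets of $\{\pm1\}^h$, depending only on $n$ and $h$, with the following property. For every game $\mathcal G$ and every $y\in\mathcal O(\mathcal G)$, some $F\in\mathcal F$ contains exactly one $u$ with $(y,u)\in\mathcal{NE}(\mathcal G)$.*

Reconstruction rests on a standard property of Minkowski sums: maximizers of a common linear function can be recovered from their sum, even when the function is unknown.

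**Lemma 4.** *Let $X_1,\dots,X_s$ be finite sets, let $z$ map their elements to $\mathbb R^d$, and let $\sigma\in\mathbb R^d$. At most one tuple $(x^1,\dots,x^s)\in\prod_jX_j$ has both of the following properties:*

1. *$\sum_jz(x^j)=\sigma$;*
2. *for some vector $v$, each $x^j$ is the unique maximizer of $v\cdot z(\cdot)$ on $X_j$.*

*Proof.* Take one such tuple and its vector $v$. The sum for any other tuple in $\prod_jX_j$ has a strictly smaller inner product with $v$, and so differs from $\sigma$. ∎

Now fix a game. For an equilibrium $x$, put $\bar z_i(x)=z_i(x)/\mu_i(x)$, so that $v_i\cdot\bar z_i(x)=1$. A set $P$ of equilibria *covers $x$ for player $i$* if

$$\bar z_i(x)=\sum_{x'\in P}c_{x'}\bar z_i(x')\quad\text{for some coefficients with}\quad\sum_{x'}|c_{x'}|\le D.$$

Covering is preserved when $P$ is enlarged.

From the vectors $\bar z_i(x')$ with $x'\in P$, choose a basis of their span that has maximum volume. Let $S_i(P)\subseteq P$ be the corresponding set of at most $D$ equilibria. By Cramer's rule, each $\bar z_i(x')$ with $x'\in P$ has coefficients in $[-1,1]$ in this basis. In particular, $S_i(P)$ covers every member of $P$ for player $i$.

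Once $P$ is known, a short message certifies a player's best responses at all the equilibria that $P$ covers.

**Lemma 5.** *Let $P$ be a set of at most $TD$ equilibria, and let $i$ be a player. There is a set $C_i(P)$ of joint actions such that:*

1. *$\mu_i>0$ on $C_i(P)$;*
2. *$C_i(P)$ contains every equilibrium that $P$ covers for $i$;*
3. *$C_i(P)$ can be computed, without knowing the game, from $i$, $P$ and $O(T\log T)$ further bits.*

*Proof.* Put $\delta=1/(2D^2)$. Record which members of $P$ form $S_i(P)$. For each such member $x'$, record the integer $k(x')$ with

$$(1+\delta)^{k(x')}\le v_i\cdot z_i(x')<(1+\delta)^{k(x')+1}.$$

By (5), $0\le k(x')\le O(D^3\log D)$, so the record has $O(T\log T)$ bits.

Call $v$ *admissible* if it satisfies these inequalities in place of $v_i$. Let $C_i(P)$ be the set of $x$ with $v\cdot z_i(x)>0$ for every admissible $v$. Property 3 is immediate, and property 1 holds because $v_i$ is admissible.

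If $P$ covers $x$ for $i$, then $\bar z_i(x)$ is a combination of the vectors $\bar z_i(x')$ with $x'\in S_i(P)$, and the absolute values of the coefficients sum to at most $D^2$. For admissible $v$, each of these vectors satisfies $|(v-v_i)\cdot\bar z_i(x')|\le\delta$. Hence $v\cdot\bar z_i(x)\ge1-D^2\delta>0$. ∎

The factor $1/2$ comes from the following lemma. Given a chain $P_0\supseteq P_1\supseteq\dots\supseteq P_R$ of sets of equilibria, call $x$ *easy* if, for some $k<R$, it lies in $P_k\setminus P_{k+1}$ and $P_{k+1}$ covers it for all players but at most one.

**Lemma 6.** *Let $T$ be large, let $R=\lceil\sqrt T\rceil$, and let $P_0$ be a set of at most $TD$ equilibria. There is a chain in which all but $T^2/2+O(T^{3/2}\log T)$ members of $P_0$ are easy.*

*Proof.* Call an equilibrium $x$ *hard for $P$* if there are at least two players for whom $P\setminus\{x\}$ does not cover $x$. Let $H(P)$ be the set of members of $P$ that are hard for $P$.

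If $x\in P\setminus S_i(P)$, then $P\setminus\{x\}$ covers $x$ for $i$. So every member of $H(P)$ lies in at least two of the $T$ sets $S_i(P)$, and

$$|H(P)|\le TD/2.\tag{6}$$

Put $\rho=\ln(TD)/R$. Obtain $P_{k+1}$ from $P_k$ by deleting each member of $P_k\setminus H(P_k)$ independently with probability $\rho$. Hard members are never deleted and they remain hard, so $H(P_k)\subseteq H(P_{k+1})$.

Condition on $P_k$, and take $x\in P_k\setminus H(P_k)$. The event that $x$ is hard for $P_{k+1}$ depends only on $P_{k+1}\setminus\{x\}$. It is therefore independent of whether $x$ is deleted. If $x$ is deleted, the event says that $x$ is not easy. If $x$ is kept, it says that $x\in H(P_{k+1})\setminus H(P_k)$. Consequently,

$$\mathbb E\,\big|\{x\in P_k\setminus P_{k+1}:\ x\text{ is not easy}\}\big|=\frac\rho{1-\rho}\;\mathbb E\,\big|H(P_{k+1})\setminus H(P_k)\big|.$$

The sum over $k$ telescopes, and by (6) it is at most $\frac{\rho}{1-\rho}\cdot\frac{TD}2$.

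It remains to count $P_R$. A member of $P_R\setminus H(P_R)$ has survived $R$ deletion trials, so the expected number of these is at most $TD(1-\rho)^R\le1$. Using (6) again, the expected number of members of $P_0$ that are not easy is at most

$$\frac{TD}{2(1-\rho)}+1=\frac{T^2}2+O(T^{3/2}\log T).$$

Some chain meets this bound. ∎

**Theorem 3.** *We have*

$$\log N(n,h)\le T^2(n+h/2)+O(T^{5/2}\log T).$$

*Proof.* We may assume that $T$ is large. Fix a game. For each $y\in\mathcal O(\mathcal G)$, choose a set $F_y$ from Lemma 3 and take the equilibrium that it isolates. Let $P$ be the set of these equilibria, and put $P_0=\bigcup_iS_i(P)$. Then $|P_0|\le TD$, and $P_0$ covers every member of $P$ for every player.

Take a chain from Lemma 6. For each easy $x\in P_k\setminus P_{k+1}$, choose a player $i(x)$ such that $P_{k+1}$ covers $x$ for all other players. Record the following.

1. The size of $P_0$ and, for each $x\in P_0$: its observed part $y$, the index of $F_y$, the last $k$ with $x\in P_k$, whether $x$ is easy, and if so $i(x)$. This takes at most $TD(n+O(\log T))$ bits.
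2. The hidden part of each member of $P_0$ that is not easy. This takes at most $hT^2/2+O(T^{5/2}\log T)$ bits.
3. For each $k\le R$ and each $i$, the bits that specify $C_i(P_k)$ in Lemma 5.
4. For each $k<R$ and each $i$, the sum of $z_i(x)$ over the easy $x\in P_k\setminus P_{k+1}$ with $i(x)=i$.

Each sum in item 4 has $D$ integer entries of absolute value at most $TD$. So items 3 and 4 take $O(RT^2\log T)$ bits, and the total length is as claimed. We show that the record determines $\mathcal O(\mathcal G)$.

No member of $P_R$ is easy, so items 1 and 2 give $P_R$. Suppose $P_{k+1}$ has been recovered. Item 3 then gives all the sets $C_j(P_{k+1})$. For an easy $x\in P_k\setminus P_{k+1}$ with observed part $y$ and $i(x)=i$, we can therefore compute

$$X_x=\{(y,u):\ u\in F_y\}\ \cap\ \bigcap_{j\ne i}C_j(P_{k+1}).$$

By Lemma 5, $x\in X_x$. Any other $x'\in X_x$ has $\mu_j(x')>0$ for all $j\ne i$. By the choice of $F_y$ it is not an equilibrium, so $\mu_i(x')<0$. Hence $x$ is the unique maximizer of $v_i\cdot z_i(\cdot)$ on $X_x$.

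For each $i$, Lemma 4 and item 4 now determine all these equilibria at once. The other members of $P_k\setminus P_{k+1}$ are given by items 1 and 2. This recovers $P_k$, and by induction it recovers $P_0$.

Finally, item 3 gives the sets $C_i(P_0)$. By Lemma 5,

$$P\ \subseteq\ \bigcap_iC_i(P_0)\ \subseteq\ \mathcal{NE}(\mathcal G).$$

The two outer sets both project onto $\mathcal O(\mathcal G)$, so the middle one does too. ∎

Together, the sufficient and necessary conditions answer both questions of Section 3.

**Theorem 4.**

**(a)** *As $T=n+h\to\infty$, uniformly in $n\ge1$ and $h\ge0$,*

$$\log N(n,h)=\big(1+O(1/\log T)\big)\min\{2^n,\ T^2(n+h/2)\}.$$

**(b)** *Every $A\subseteq\{\pm1\}^n$ is faithfully explained with $(1+O(1/n))\,2^{(n+1)/3}$ hidden players. All but a fraction $2^{-2^{5n/6}}$ of the sets $A$ satisfy*

$$h(A)\ge\big(1-O(n2^{-n/6})\big)\,2^{(n+1)/3}.$$

*Proof.* Part (a) follows from Theorems 2 and 3 and the trivial bound $N(n,h)\le2^{2^n}$.

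For the first claim of (b), apply Theorem 1 with the least even $\ell\ge2^{(n+1)/3}$. For the second, suppose $0\le h\le(1-Cn2^{-n/6})2^{(n+1)/3}$, where $C$ is a large constant. Theorem 3 gives

$$\log N(n,h)\le h^3/2+O(n2^{5n/6})\le2^n-2^{5n/6}.\qquad∎$$

**Remark 2 (Learning).** Suppose $n=o(h)$ and $2^n\ge h^3$. By Theorems 1 and 3, the class of observed PSNE sets has VC dimension $(1/2+o(1))T^3$, although a game has only $T^2$ parameters. When all $T$ players are observed, the VC dimension is $O(T^2\log T)$ [4]. So hiding most of the players halves the logarithm of the number of hypotheses, yet raises the VC dimension by a factor $\Omega(T/\log T)$.

**Remark 3 (Precision).** The construction uses very large weights, and this cannot be avoided. There are only $2^{O(bT^2)}$ games with $b$-bit integer parameters. Explaining all sets with $T=O(2^{n/3})$ players therefore forces $b=\Omega(T)$.

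Finally, we compare games with Ising models. If behavior must maximize one global quadratic objective, the cube root is no longer attainable.

**Proposition 1.** *Suppose every nonempty $A\subseteq\{\pm1\}^n$ is the projection of the set of global maximizers of some quadratic polynomial on $\{\pm1\}^{n+h}$. Then $n+h=\Omega(\sqrt{2^n/n})$.*

**Concluding Remarks.** Our results allow asymmetric influence and unrestricted in-degree. It would be interesting to find the analogue of Theorem 4 for symmetric weights, where two players share each parameter, and for the games of in-degree at most $k$ studied in [1]. The second-order term of $\max_Ah(A)$ also remains open.

## Appendix A: Detailed Proofs

**Proof of Lemma 1.** Add $\lceil\log(L+1)\rceil$ control variables, and two ordinary constraints saying that they are the binary digits of the number of $+1$ entries in the register. These variables are uniquely determined. There is then a form $\sigma$ in the new variables alone that equals $\sum_j\xi_j$ whenever the ordinary constraints hold.

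Let $K$ be a sufficiently large even integer. We specify each player by its field.

*Control variables.* Each gets two players, and the field of each is the action of the other. Both play best responses exactly when they agree. One of them is assigned to the variable.

*Ordinary constraints.* A constraint $f\ge0$ gets two players, with actions $\alpha$ and $\beta$. The field of the first is $-2f-1-K(1+\beta)$, and the field of the second is $\alpha$. The second player forces $\beta=\alpha$. At $\alpha=\beta=+1$ the first player's field is negative, so that case is excluded. Hence both play best responses exactly when $\alpha=\beta=-1$ and $f\ge0$.

*Register variables.* Let $f_i^+$ be $f_i$ with $+1$ substituted for $\xi_i$. The player assigned to $\xi_i$ has field

$$2f_i^++1+K\Big(\sigma-\sum_{j\ne i}\xi_j-1\Big),$$

which does not involve $\xi_i$. When the ordinary constraints hold, the bracket equals $\xi_i-1$. If $\xi_i=-1$, the field is negative and the player plays a best response. If $\xi_i=+1$, the player plays a best response exactly when $f_i\ge0$.

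Equilibria therefore correspond bijectively to solutions. Every field is an odd integer at every joint action, so the game is strict. It has $L+O(c+\log L)$ players. ∎

**Proof of Lemma 3.** By the normalization preceding (5), there are at most $2^{n+TD^2}$ sets of the form $U=\{u:(y,u)\in\mathcal{NE}(\mathcal G)\}$.

Draw a random set $F$ by choosing $j$ uniformly from $[h+1]$ and then including each $u$ independently with probability $2^{-j}$. For nonempty $U$, some value of $j$ has $\lambda=|U|2^{-j}\in(1/4,1/2]$. Given this value,

$$\Pr\{|F\cap U|=1\}=\lambda(1-2^{-j})^{|U|-1}\ge\lambda(1-\lambda)\ge1/8.$$

Let $\mathcal F$ consist of $8(h+1)(n+TD^2)$ independent draws. The probability that all of them fail for a given nonempty $U$ is at most $e^{-(n+TD^2)}$. By the union bound, some choice of $\mathcal F$ works for every nonempty $U$. ∎

**Proof of Proposition 1.** Write the polynomial as $v\cdot\chi(x)$, where $\chi$ lists the $d\le(T+1)^2/2$ multilinear monomials of degree at most two. Shift the constant term so that the polynomial is positive at its global maximizers and negative elsewhere. Perturb $v$, keeping these signs, so that all values are distinct.

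For each $y$, let $x(y)$ be the maximizer among joint actions with observed part $y$. Each entry of $\sum_y\chi(x(y))$ has at most $2^n+1$ possible values. By Lemma 4, there are at most $(2^n+1)^d$ possible maps $y\mapsto x(y)$.

Given this map, the set $A=\{y:v\cdot\chi(x(y))>0\}$ is determined by a region of an arrangement of at most $2^n$ hyperplanes in $\mathbb R^d$. There are at most $(2^n+1)^d$ such regions. Hence $2^{2^n}-1\le(2^n+1)^{2d}$, which gives $T=\Omega(\sqrt{2^n/n})$. ∎
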